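# Tractable Near-Optimum Policies for Uncapacitated Multi-Period Inventory Management with Correlated Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-item inventory control with backlogging, a fixed lead time, linear costs and no limit on order size. Demands may be arbitrarily correlated, provided that they are integrable and can be simulated from any observed history. Under a strict no-speculation condition on the costs, we give a randomized base-stock policy whose expected cost is at most $1+\epsilon$ times the optimum. Its expected running time is polynomial jointly in the horizon, $1/\epsilon$ and the ratio of the cost rates.

The main tool is a fully polynomial scheme for optimal stopping. Every $n$-period stopping problem with rewards in $[0,1]$ can be solved to additive accuracy $\epsilon$ with $O(n^4\epsilon^{-\gamma})$ expected simulation steps, where $\gamma$ is a very large absolute constant.

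The inventory guarantee extends to the minimax problem in which demands are affine in independent factors with known means and bounded ranges. In contrast, finding an exactly optimum order is PSPACE-hard, even for small nonnegative demands that are affine in fair coins.

## 1 Introduction

Demand forecasts change as information arrives, and good replenishment decisions anticipate these changes. Stock ordered today cannot be sent back if the outlook worsens tomorrow. With linear costs the optimum policy has a base-stock form, but the base-stock level depends on everything that has been observed. Dynamic programming must therefore work in a state space whose dimension grows with the forecasting model.

See and Sim [16] modeled demands as affine functions of random factors that are revealed over time. They asked for *tractable* replenishment policies, computable in polynomial time, and cautioned that the optimum base-stock policy might not be one. Their truncated linear policy came within 7% of the optimum in experiments, but they could not quantify its error in general. Two questions remain from their work: is the optimum policy tractable, and if not, how close can a tractable policy come?

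For independent demands the answers are known. Halman et al. [6] proved #P-hardness for demands encoded in binary and gave a fully polynomial approximation scheme. Levi, Roundy and Shmoys [11] gave a sampling-based scheme. Both rely on the inventory position being the only state variable.

For correlated demands, Iida and Zipkin [7] and Lu, Song and Regan [13] developed approximations for evolving forecasts. The best published general guarantee that we know of is the factor 2 of Levi, Pál, Roundy and Shmoys [10], which was extended to order capacities in [12].

Our approach goes through optimal stopping. The marginal cost of an irreversible order is the value of a stopping problem; see Karatzas and Shreve [8] and, for the related single-unit decomposition, Muharremoglu and Tsitsiklis [15]. Existing stopping algorithms do not give the result we need. The random tree of Broadie and Glasserman [2] is exponential in the horizon. The method of Chen and Goldberg [4] is polynomial for each fixed accuracy, but its bound is exponential in a power of $1/\epsilon$. The same holds for the recursive gradient method of Cetin, Chen and Goldberg [3] for packing and multiple stopping.

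We use three existing ideas: policy improvement [9], the martingale associated with a stopping policy [1], and multilevel simulation [5]. The new ingredient is a cascade of filters that discards almost all stopping opportunities before any expensive calculation is made.

Our contributions are the following.

(a) We solve optimal stopping with bounded rewards to additive accuracy $\epsilon$, using an expected number of simulation steps polynomial in both the horizon and $1/\epsilon$ (Theorem 1). No assumption on dimension, smoothness or mixing is made.

(b) We obtain a $(1+\epsilon)$-optimum policy for the uncapacitated inventory problem with any integrable demand process that can be simulated conditionally (Theorem 2). The costs must exclude speculation, and the running time is also polynomial in their ratio. The guarantee extends to independent factors of which only the means and bounded ranges are known (Theorem 3).

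(c) We show that finding the optimum order in the factor-based model is PSPACE-hard (Theorem 4). Consequently, the dependence on $1/\epsilon$ in (b) cannot be reduced to a polynomial in $\log(1/\epsilon)$ unless PSPACE = BPP.

Unlike the policy of [16], ours is randomized, computes each level online, and does not accommodate order capacities. The degree of our polynomial is far too large for practical use.

Section 2 states the model and Section 3 constructs the policy. Section 4 treats ambiguous demands, Section 5 gives the hardness result, and Section 6 concludes. The longer proofs are in the appendices.

**Notations:** We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Constants hidden in $O(\cdot)$ are absolute. An *operation* is one simulator call, one uniform random draw, or one arithmetic operation or comparison on real numbers.

## 2 Stochastic Inventory Model

There are $T$ periods, and the lead time is $L<T$. Orders $x_t\ge0$ are placed at the beginning of periods $t=1,\dots,n$, where $n=T-L$. Unmet demand is backlogged. Demands and observations are unaffected by the orders, and $\mathrm E_t$ denotes expectation given the observations available when $x_t$ is chosen.

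Let $X_t=x_1+\dots+x_t$, with $X_0=0$. Let $D_t$ be the total demand through period $t+L$, less the initial net inventory and pipeline. The net inventory at the end of period $t+L$ is then $X_t-D_t$. It is charged at the holding rate $h_t$ or the backlog rate $b_t$. The unit purchase cost is $c_t\ge0$. The problem is

$$
Z_{STOC}=\min\ \mathrm E\sum_{t=1}^n\Big(c_tx_t+h_t(X_t-D_t)^++b_t(X_t-D_t)^-\Big) \tag{1}
$$

over non-anticipative policies. We omit the inventory costs of the first $L$ periods, which no policy can influence.

**Assumption S:** The demands are integrable. Given any observed history, a simulator returns an independent sample of the future observations and demands from their conditional distribution.

In the factor-based model of [16], the demand in period $t$ is

$$
d_t=d_t^0+\sum_{k\le N_t}d_t^k\tilde z_k ,
$$

where the zero mean factors $\tilde z_1,\dots,\tilde z_{N_t}$ have been observed by the end of period $t$. Assumption S holds whenever the factors are independent and can be sampled. This covers ARMA demands and additive martingale forecast models with normal shocks. Demands need not be bounded or nonnegative.

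Put $c_{n+1}=0$, and define

$$
h_t'=h_t+c_t-c_{t+1},\qquad b_t'=b_t-c_t+c_{t+1}.
$$

Positivity of these rates means that price changes alone never justify ordering early or late.

**Assumption C:** All the rates $h_t,b_t,h'_t,b'_t$ are positive. Costs are scaled so that these rates lie in $[1,\rho]$.

## 3 Tractable Replenishment Policy

### 3.1 Marginal Cost of an Order

We have $\sum_tc_tx_t=\sum_t(c_t-c_{t+1})X_t$. Up to a policy-independent constant, Problem (1) therefore has the dynamic programming recursion

$$
H_t(y)=\mathrm E_t\Big(h_t'(y-D_t)^++b_t'(y-D_t)^-+\min_{y'\ge y}H_{t+1}(y')\Big),\qquad H_{n+1}=0 .
$$

For $t\le n$, the function $H_t$ is convex, coercive and $n\rho$-Lipschitz. If $y_t^*$ minimizes it, then $X_t=\max(X_{t-1},y_t^*)$ is optimum. Its right derivative $G_t$ satisfies

$$
G_t(y)=\mathrm E_t\big(r_t(y)+G_{t+1}(y)^+\big),\qquad
r_t(y)=h_t'\mathbf 1[D_t\le y]-b_t'\mathbf 1[D_t>y], \tag{2}
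$$

with $G_{n+1}=0$. For fixed $y$, this is an optimal stopping recursion.

### 3.2 A Fully Polynomial Scheme for Optimal Stopping

Consider a Markov chain with times $0,\dots,n$ on an arbitrary state space. A state records its time and may record the whole history. Stopping at $v$ earns $g(v)\in[0,1]$, and stopping is compulsory at the *terminal* states, those of time $n$. One operation draws a successor $v'$ of a given state $v$ or evaluates $g$. Define

$$
C(v)=\mathrm E\,V(v'),\qquad V=\max(g,C),\qquad a=g-C,
$$

with $C=g$ at terminal states.

**Theorem 1** *There is an absolute constant $\gamma$ such that, for every $\epsilon\in(0,1)$ and every starting state $v$, each of the following can be done with $O(n^4\epsilon^{-\gamma})$ expected operations:*

*(a) estimating $C(v)$ with root mean square error at most $\epsilon$;*

*(b) executing a randomized stopping rule with expected reward at least $V(v)-\epsilon$.*

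The proof builds stopping rules of accuracy $1,\frac12,\frac14,\dots$. Consulting each rule at every period in order to build the next would multiply the running time by a power of $n$ at every level. The following definitions let us avoid this.

A *test* $q$ is a randomized subroutine that marks a state $v$ with some probability $q(v)$. It always marks terminal states, and every call uses fresh randomness. If stopping is allowed only at marked states, the best expected reward $V_q$ satisfies

$$
V_q=C_q+q\,(g-C_q)^+,\qquad C_q(v)=\mathrm E\,V_q(v').
$$

Stopping at the *first* mark of a test $p$ instead earns

$$
U_p=p\,g+(1-p)W_p,\qquad W_p(v)=\mathrm E\,U_p(v').
$$

At terminal states, $C_q=W_p=g$.

**Definition 1** *For $\delta>0$, give each nonterminal state an independent* ideal mark *with probability $\min(1,a^+/\delta)$, and each terminal state with probability one. Along a path $v_0,v_1,\dots$, let $\tau_\delta\ge0$ be the index of the first ideal mark. For a function $f\ge0$, put*

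$$
\|f\|_\delta=\sup_{v_0}\ \mathrm E\sum_{i=0}^{\tau_\delta}f(v_i).
$$

*The* $\delta$-work *of a test is $\|f\|_\delta$, where $f(v)$ is the expected number of operations in a call at $v$.*

Ideal marks are used only in the analysis.

**Definition 2** *A* $\Delta$-plan of work $\omega\ge n+1$ *consists of a test $p$ and a sampling subroutine such that:*

*(P1) $U_p\ge V-\Delta$ at every state;*

*(P2) $\|p\|_\Delta\le6$;*

*(P3) $\|m_p\|_\Delta\le\Delta^2$, where $m_p=(1-p)(a^+)^2+p\,(a^-)^2$;*

*(P4) at every state $v$, the sampler has mean $W_p(v)$ and variance at most $\Delta^2$.*

*In addition, the test has $\Delta$-work at most $\omega$, and the sampler uses at most $\omega$ expected operations at every state.*

The first proposition uses a coarse plan to make a test sparse. The resulting sparsity depends neither on $n$ nor on the sparsity of the original test.

**Proposition 1 (Thinning)** *Let $R\ge100$ and $K\ge1$ be integers, and let $\delta\le\Delta\le R\delta$. Suppose we have a $\Delta$-plan of work $\omega$, and a test $q$ with $\|q\|_\delta\le K$ and $\delta$-work $\kappa$. Then we can construct a test $q'$ with*

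$$
V_{q'}\ge V_q-4\delta/R,\qquad \|q'\|_\delta\le R^5,
$$

*and with $\delta$-work $O\big(R^8(K\kappa+K^3\omega)\big)$.*

**Proof :** See Appendix B.

Once only a constant number of opportunities remain, nested simulation halves the error at constant overhead.

**Proposition 2 (Refinement)** *Suppose we have a $\delta$-plan of work $\omega$, and a test $q$ with $V_q\ge V-\delta/20$, $\|q\|_\delta\le10^{10}$ and $\delta$-work $\kappa$. Then we can construct a $(\delta/2)$-plan of work $O(\omega+\kappa)$.*

**Proof :** See Appendix C.

**Proof of Theorem 1 :** Take the test that marks only terminal states, and the sampler that returns the terminal reward of one simulated path. They form a $1$-plan of work $\omega_0=O(n)$. Property (P3) follows from Lemma 1(b) in Appendix A.

Suppose that $2^{-i}$-plans of work $\omega_i$ have been constructed for all $i\le j$. Put $\delta=2^{-j}$, and let $m\ge0$ be the least integer with $2^m\ge j+1$. Start with the test $q_{m+1}$ that marks every state. For $l=m,m-1,\dots,0$, obtain $q_l$ from $q_{l+1}$ by Proposition 1, using

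$$
R_l=100^{2^l}\qquad\text{and the plan of index }\max(0,\,j+1-2^l).
$$

The accuracy of that plan lies between $\delta$ and $R_l\delta$, as required. The total loss is at most $4\delta\sum_lR_l^{-1}\le\delta/20$, and $\|q_0\|_\delta\le10^{10}$. Proposition 2 then gives a $2^{-j-1}$-plan.

Let $\kappa_l$ be the $\delta$-work of $q_l$. The first thinning has $K=n+1$ and uses the plan of work $O(n)$. Each later thinning has $K=R_{l+1}^5=R_l^{10}$. Hence, for an absolute constant $B$,

$$
\kappa_m\le B^{2^m}n^4,\qquad
\kappa_l\le B^{2^l}\big(\kappa_{l+1}+\omega_{j+1-2^l}\big)\quad(l<m).
$$

Since $1+2+\dots+2^l<2^{l+1}$ and $2^m\le2(j+1)$,

$$
\kappa_0\le B^{4(j+1)}n^4+\sum_{l<m}B^{2\cdot2^l}\omega_{j+1-2^l}.
$$

As $\omega_{j+1}=O(\omega_j+\kappa_0)$, there is an absolute constant $\Lambda$ with

$$
\frac{\omega_{j+1}}{\Lambda^{j+1}}\le n^4+\sum_{i\le j}\frac{\omega_i}{\Lambda^i}.
$$

Induction gives $\omega_j=O\big((2\Lambda)^jn^4\big)$.

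Now take the least $j$ with $2^{-j}\le\epsilon/2$. The sampler has bias and standard deviation at most $2^{-j}$ as an estimator of $C(v)$, which proves (a). Stopping at the first mark proves (b), since it uses $O(\omega_j)$ expected operations by Lemma 1(c). ■

### 3.3 The Replenishment Policy

To estimate $G_t(y)$, apply Theorem 1 to the following chain. Its state at time $s\in\{t,\dots,n+1\}$ consists of the observed history and a running total $Y$, initially zero. A transition draws the next observations. It also adds to $Y$ a sample of $r_s(y)$, taken from a separate simulated future of the history at time $s$. The reward is $g=(Y+n\rho)/(2n\rho)$. Backward induction in (2) gives

$$
C=g+\frac{G_s(y)}{2n\rho}.
$$

Thus $G_t(y)$ can be estimated with mean absolute error at most $n\rho/m$ in $O(n^4m^\gamma)$ expected operations.

Given integers $k$ and $m$, the policy takes three steps in period $t$.

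1. Simulate $k$ futures. Let $\bar y$ be the largest sampled value of $D_t$, and let $\underline y$ be the smallest sampled value of $\min_{s\ge t}D_s$.
2. Divide $[\underline y,\bar y]$ into $m$ equal cells with endpoints $y_0,\dots,y_m$. Compute estimates $\hat G_t(y_i)$ as above.
3. Choose $i\in\{0,\dots,m\}$ to minimize $\sum_{l<i}\hat G_t(y_l)$, and order $x_t=(y_i-X_{t-1})^+$.

**Theorem 2** *Under Assumptions S and C, for every $\epsilon\in(0,1)$ there are explicit $k$ and $m$ for which this policy has expected cost at most $(1+\epsilon)Z_{STOC}$ in Problem (1). Its expected number of operations is bounded by a fixed polynomial in $n$, $\rho$ and $1/\epsilon$.*

**Proof :** See Appendix D.

The guarantee is relative, so it remains meaningful when good forecasts make the optimum cost very small. The magnitude and correlation of the demands, and the number of factors, affect the running time only through the simulator.

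## 4 Extension to Ambiguous Demands

Suppose that demand follows the factor-based model with $N$ factors. We know only that the factors are independent, have mean zero, and satisfy $\tilde z_k\in[-\underline z_k,\bar z_k]$ for given finite $\underline z_k,\bar z_k>0$. Let $Z_{ROB}$ be the infimum, over non-anticipative policies, of the worst-case expected cost in Problem (1).

**Theorem 3** *In this model, under Assumption C, there is a randomized policy with expected cost at most $(1+\epsilon)Z_{ROB}$ under every admissible distribution. Its expected running time is polynomial in $T$, $N$, $\rho$ and $1/\epsilon$.*

**Proof :** As in the classical bound of Madansky [14], let $P^\circ$ be the admissible distribution supported on the endpoints. Its optimum cost is at most $Z_{ROB}$.

Draw independent uniform numbers $\theta_k\in[0,1)$. When $z_k$ is observed, define for each $u\in[0,1)$

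$$
z_k^\circ(u)=\begin{cases}\bar z_k&\text{if }(u+\theta_k)\bmod1<\dfrac{z_k+\underline z_k}{\bar z_k+\underline z_k},\\[2mm]-\underline z_k&\text{otherwise.}\end{cases}
$$

Then $\int_0^1z^\circ_k(u)\,du=z_k$. For each fixed $u$, the vector $\boldsymbol z^\circ(u)$ has distribution $P^\circ$ under every admissible distribution.

For each $u$, run the policy of Theorem 2 for $P^\circ$ on the history $\boldsymbol z^\circ(u)$, and order the integral over $u$ of the resulting orders. Values of $u$ with the same history share one computation. There are at most $2N+1$ distinct histories in any period, so the integral is a short finite sum.

Demand is affine in the factors, and cost is jointly convex in orders and demands. The actual cost is therefore at most the integral of the costs of these runs. Its expectation is at most $(1+\epsilon)Z_{ROB}$. ■

## 5 Complexity of the Optimum Policy

With independent, polynomially bounded integer demands, dynamic programming solves Problem (1) exactly in polynomial time. Linear dependence between demands changes this.

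**Theorem 4** *It is PSPACE-hard to find an optimum first order in Problem (1). This holds even when $L=0$, $c_t=0$, $h_t=1$ and $b_t=3$, and the demands are positive, polynomially bounded integers that are affine in independent fair binary factors.*

*Moreover, unless PSPACE = BPP, no randomized policy attains expected cost $(1+\epsilon)Z_{STOC}$ on these instances in time polynomial in the input size and $\log(1/\epsilon)$.*

**Proof :** See Appendix E.

## 6 Conclusions

In the uncapacitated model with polynomially bounded cost ratios, correlation makes exact optimization PSPACE-hard. Yet, given a conditional simulator and no speculative motive, any inverse-polynomial relative accuracy is attainable in expected polynomial time. The stopping scheme behind this result is not specific to inventory. It applies, for example, to Bermudan options with bounded payoffs.

We leave two questions open: whether the exponent can be brought down to a practical size, and whether the result survives order capacities, under which (2) is no longer a stopping recursion.

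## References

[1] Andersen, L., Broadie, M. (2004): Primal-dual simulation algorithm for pricing multidimensional American options. *Management Sci.*, 50, 1222–1234.

[2] Broadie, M., Glasserman, P. (1997): Pricing American-style securities using simulation. *J. Econom. Dynam. Control*, 21, 1323–1352.

[3] Cetin, S., Chen, Y., Goldberg, D. A. (2025): Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[4] Chen, Y., Goldberg, D. A. (2018): Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[5] Giles, M. B. (2008): Multilevel Monte Carlo path simulation. *Oper. Res.*, 56, 607–617.

[6] Halman, N., Klabjan, D., Mostagir, M., Orlin, J., Simchi-Levi, D. (2009): A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Math. Oper. Res.*, 34, 674–685.

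[7] Iida, T., Zipkin, P. (2006): Approximate solutions of a dynamic forecast-inventory model. *Manufacturing & Service Operations Management*, 8, 407–425.

[8] Karatzas, I., Shreve, S. E. (1984): Connections between optimal stopping and singular stochastic control I. Monotone follower problems. *SIAM J. Control Optim.*, 22, 856–877.

[9] Kolodko, A., Schoenmakers, J. (2006): Iterative construction of the optimal Bermudan stopping time. *Finance Stoch.*, 10, 27–49.

[10] Levi, R., Pál, M., Roundy, R. O., Shmoys, D. B. (2007): Approximation algorithms for stochastic inventory control models. *Math. Oper. Res.*, 32, 284–302.

[11] Levi, R., Roundy, R. O., Shmoys, D. B. (2007): Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.*, 32, 821–839.

[12] Levi, R., Roundy, R. O., Shmoys, D. B., Truong, V. A. (2008): Approximation algorithms for capacitated stochastic inventory control models. *Oper. Res.*, 56, 1184–1199.

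[13] Lu, X., Song, J.-S., Regan, A. (2006): Inventory planning with forecast updates: approximate solutions and cost error bounds. *Oper. Res.*, 54, 1079–1097.

[14] Madansky, A. (1959): Bounds on the expectation of a convex function of a multivariate random variable. *Ann. Math. Statist.*, 30, 743–746.

[15] Muharremoglu, A., Tsitsiklis, J. N. (2008): A single-unit decomposition approach to multiechelon inventory systems. *Oper. Res.*, 56, 1089–1103.

[16] See, C.-T., Sim, M. (2010): Robust approximation to multiperiod inventory management. *Oper. Res.*, 58, 583–594.

[17] Stockmeyer, L. J., Meyer, A. R. (1973): Word problems requiring exponential time. *Proc. 5th ACM Symposium on Theory of Computing*, 1–9.

## A Preliminary Bounds

A *rule* is a stopping time that may use the states and all subroutine outcomes seen so far. Subroutines use fresh randomness, so they reveal nothing further about the future path. The recursions defining $V$ and $V_q$ therefore give the optimum over such rules as well.

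Telescoping $V-C=a^+$ shows that the *loss* of a rule $\tau$ is

$$
V(v_0)-\mathrm E\,g(v_\tau)=\mathrm E\Big(\sum_{i<\tau}a^+(v_i)+a^-(v_\tau)\Big). \tag{3}
$$

**Lemma 1** *Let $f\ge0$ and $\delta>0$.*

*(a) $\|f\|_\delta$ is nondecreasing in $\delta$.*

*(b) $\|\min(a^+,\delta)\|_\delta\le\delta$, and $V(v_0)-\mathrm E\,V(v_{\tau_\delta})\le\delta$.*

*(c) If a rule $\tau$ has loss $\ell$, then $\mathrm E\sum_{i\le\tau}f(v_i)\le(1+\ell/\delta)\|f\|_\delta$.*

**Proof :** Part (a) holds because the probability $\pi$ of an ideal mark is nonincreasing in $\delta$.

Exactly one ideal mark occurs through $\tau_\delta$, so $\mathrm E\sum_{i\le\tau_\delta}\pi(v_i)=1$. Part (b) follows from $\min(a^+,\delta)\le\delta\pi$ and $a^+(1-\pi)\le\delta\pi$.

For (c), draw ideal marks independently of the rule, and cut the path after each one. By (3), the expected number of segments that begin at or before $\tau$ is at most $1+\ell/\delta$. Whether a segment is counted is known before it begins, and its conditional expected sum of $f$ is at most $\|f\|_\delta$. ■

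For a rule that stops strictly after $v_0$, we apply (c) at the successor of $v_0$ and average.

For a $\Delta$-plan $p$, define the *score* $s=g-W_p$. By (P1),

$$
a\le s\le a+\Delta. \tag{4}
$$

Let $I_i$ indicate that $p$ marks $v_i$. By the definition of $W_p$, the process $W_p(v_k)+\sum_{i=1}^kI_is(v_i)$ is a martingale. Hence every rule $\tau\ge0$ satisfies

$$
\mathrm E\,g(v_\tau)=W_p(v_0)+\mathrm E\Big(s(v_\tau)-\sum_{i=1}^\tau I_is(v_i)\Big). \tag{5}
$$

## B Proof of Proposition 1

Let $p$ be the test of the plan. Put $\eta=\delta/R$ and $M=2R^2$. Averaging $3R^5K$ calls of the sampler gives an unbiased estimate $\hat s$ of the score, with

$$
\mathrm E(\hat s-s)^2\le\frac{\eta^2}{3RK}. \tag{6}
$$

**The test.** At a state $u$, run $p$ and $q$ independently. If $q$ marks $u$ and $p$ does not, compute $\hat s(u)$ and give $u$ the *grade* $\min(\lfloor\hat s(u)/\eta\rfloor,M)$. Call $u$ a *candidate* if it receives a positive grade.

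A *trial* from a candidate $u$ simulates a fresh path up to the next $p$-mark, identifying candidates in the same way. The trial *fails* if it finds no candidate with grade at least that of $u$.

The test $q'$ marks all $p$-marked states and all candidates of grade $M$. At any other candidate it runs $M$ trials, and marks the state if at least one fails. It marks nothing else.

**Loss.** Run $q'$ along the path, and follow the optimum rule for $V_q$ using the $q$-marks drawn inside these calls. Suppose this rule stops at $u$. We replace that decision by one that stops at a $q'$-mark.

If $u$ is $p$-marked or has grade $M$, we stop there. If its grade is nonpositive, we continue to the next $p$-mark, losing $s(u)\le\eta+|\hat s(u)-s(u)|$.

Otherwise $u$ has a grade $j$ with $1\le j<M$. We stop at the first state $u^*$, at or after $u$, that is either $p$-marked or a $q'$-marked candidate of grade at least $j$. Call the latter outcome *success*.

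We claim that success has probability at least $1-1/M$. Without success, the last candidate of grade at least $j$ before the next $p$-mark is reached and left unmarked. Consider any candidate of grade at least $j$ and below $M$ that is reached. Let $\varphi$ be the failure probability of one trial from it, given its grade. The actual future has the same distribution as a trial. Hence the probability that this candidate is unmarked and is the last such candidate is at most

$$
(1-\varphi)^M\varphi\le\frac{1-(1-\varphi)^M}{M}.
$$

The numerator is the probability of success at this candidate. Summing over the candidates reached proves the claim.

By (5), the expected reward is $W_p(u)+\mathrm E\big(s(u^*)\mathbf 1[\text{success}]\big)$. On success $\hat s(u^*)\ge j\eta$, whereas $\hat s(u)<(j+1)\eta$. The loss relative to $g(u)$ is therefore at most $\eta+j\eta/M\le2\eta$, plus the estimation errors at $u$ and, on success, at $u^*$.

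By Lemma 1(c), the expected number of graded states from $u$ through the next $p$-mark is at most $1+(1+R)K\le3RK$. By (6), the sum of their squared errors has expectation at most $\eta^2$. Each of the two errors thus has expected absolute value at most $\eta$. Hence $V_{q'}\ge V_q-4\eta$.

**Sparsity.** The $p$-marks contribute at most 6 to $\|q'\|_\delta$.

Grade $M$ requires $\hat s\ge2R\delta$. By (4), this forces $a\ge\delta$ or $\hat s-s\ge\eta$. Lemma 1(b) and Chebyshev's inequality show that these states contribute at most 2.

Call a candidate a *record* if no later candidate before the next $p$-mark has an equal or higher grade. The probability that a state is marked through its trials is at most $M$ times the probability that it is a record on the actual path. Between consecutive $p$-marks, records have strictly decreasing grades, so there are at most $M$ of them. By (P2), the path through $\tau_\delta$ meets at most 7 such stretches in expectation. Therefore

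$$
\|q'\|_\delta\le8+7M^2=8+28R^4\le R^5 .
$$

**Work.** Running both tests and assigning grades has $\delta$-work $A=O(\kappa+R^5K^2\omega)$. By Lemma 1(c), a trial uses $O(RA)$ expected operations. Trials start only at $q$-marked states, so they contribute $O(KMRA)$. The total is $O(R^3K\kappa+R^8K^3\omega)$. ■

## C Proof of Proposition 2

Let $p$ be the test of the plan, and let $s$ be its score. Run $p$ and $q$ independently, and call a state a *checkpoint* if either marks it. Denote this test by $\bar q$, and put

$$
K=10^{10}+6,\qquad e=\frac\delta{20},\qquad \sigma=\frac\delta{100K},\qquad \bar a=g-C_{\bar q}.
$$

Then $\|\bar q\|_\delta\le K$, $V_{\bar q}\ge V-e$, and $a\le\bar a\le a+e$.

**Estimating $\bar a$.** For a nonterminal state $v$, let $u$ be the next checkpoint strictly after $v$. Let $I$ indicate that $p$ marks $u$. Define

$$
C^0=W_p,\qquad C^{k+1}(v)=\mathrm E\max\big(g(u),C^k(u)\big),
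$$

with $C^k=g$ at terminal states. Since $W_p(v)=\mathrm E\big(W_p(u)+Is(u)\big)$, induction gives $W_p\le C^k\le C_{\bar q}\le W_p+\delta$.

By Lemma 1(c), the optimum rule for $C_{\bar q}$ visits at most $2K$ checkpoints in expectation. It passes $k$ of them with probability at most $2K/k$, and switching to $p$ at that point loses at most $\delta$. Thus $C_{\bar q}-C^k\le2K\delta/k$, which equals $\sigma/2$ at $k=k_0:=400K^2$.

The differences $F^k=C^k-W_p$ lie in $[0,\delta]$, vanish at terminal states, and satisfy

$$
F^0=0,\qquad F^{k+1}(v)=\mathrm E\Big(\max\big(s(u),F^k(u)\big)-Is(u)\Big). \tag{7}
$$

By (4), the integrand lies between $0$ and $\delta+(1-I)a^+(u)+Ia^-(u)$. Since $u$ occurs no later than the next $p$-mark, (P3) and Lemma 1(c) bound its second moment by $6\delta^2$. The integrand is also 1-Lipschitz in each of $s(u)$ and $F^k(u)$.

Estimate (7) by averaging over $B$ independent paths. On each path, estimate $s(u)$ from $B$ sampler calls and $F^k(u)$ recursively. By Minkowski's inequality, each level adds at most $4\delta/\sqrt B$ to the root mean square error.

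For a sufficiently large absolute constant $B$, estimating $s-F^{k_0}$ in this way gives

$$
\hat a=\bar a+\zeta,\qquad \mathrm E\,\zeta^2\le\sigma^2 .
$$

Both $B$ and $k_0$ are absolute constants, and a path to the next checkpoint uses $O(\omega+\kappa)$ expected operations. The whole estimate therefore uses $O(\omega+\kappa)$ expected operations.

**The new test.** Put $\theta=\delta/8$. At a nonterminal checkpoint, $p'$ computes $\hat a$ and marks the state with probability $\min(1,\hat a^+/\theta)$. It marks no other nonterminal state. Its $(\delta/2)$-work is $O(\omega+\kappa)$.

**Property (P1).** Apply the telescoping identity (3) to the problem restricted to checkpoints. The loss against $V_{\bar q}$ is the expected sum, over the checkpoints visited, of

$$
\bar a^+\mathbf 1[\text{unmarked}]+\bar a^-\mathbf 1[\text{marked}]\ \le\ \hat a^+\mathbf 1[\text{unmarked}]+|\zeta| .
$$

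The first term on the right has conditional expectation at most $\theta$ times the probability of a mark. Its expected sum is therefore at most $\theta$. By Lemma 1(c), the loss $\ell=V(v)-U_{p'}(v)$ satisfies

$$
\ell\le e+\theta+\sigma K(1+\ell/\delta).
$$

This gives $\ell\le\delta/2$.

**Property (P2).** At nonterminal states, $p'\le\bar q\,(\bar a^++\sigma)/\theta$. For $\tau=\tau_{\delta/2}$, Lemma 1(b) gives

$$
\mathrm E\sum_{i<\tau}\bar q(v_i)\bar a^+(v_i)=V_{\bar q}(v_0)-\mathrm E\,V_{\bar q}(v_\tau)\le\frac\delta2+e .
$$

Hence $\|p'\|_{\delta/2}\le1+(\delta/2+e+\sigma K)/\theta\le6$.

**Property (P3).** Three cases contribute to $\|m_{p'}\|_{\delta/2}$.

1. *$a>0$ and the state is not a checkpoint.* We have $(1-q)a\le V-V_q\le e$ and $(1-p)a\le V-U_p\le\delta$. Thus $(1-p)(1-q)a^2\le e\min(a,\delta)$, and the contribution is at most $e\delta$.
2. *$a>0$ at an unmarked checkpoint.* Here $\hat a<\theta$, so $a\le\min(a,\theta)+|\zeta|$. Thus $a^2\le2\theta\min(a,\delta/2)+2\zeta^2$, and the contribution is at most $\theta\delta+2\sigma^2K$.
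3. *$a<0$ at a marked state.* Here $\hat a>0$, so $a^-\le e+|\zeta|$. By (P2), the contribution is at most $12e^2+2\sigma^2K$.

The sum is less than $0.21\delta^2$, and hence less than $(\delta/2)^2$.

**Property (P4).** From a nonterminal $v_0$, simulate a path until the first $p'$-mark $\tau\ge1$, also running $p$ at each state. Let $I_i'$ and $I_i$ be the indicators of the two marks. By (5),

$$
W_{p'}(v_0)=W_p(v_0)+\mathrm E\sum_{i=1}^\tau(I_i'-I_i)s(v_i). \tag{8}
$$

Put $\xi_i=|(I_i'-I_i)s(v_i)|$. By (P2) and Lemma 1(c), the tests disagree $O(1)$ times in expectation.

At a disagreement, (4) gives $\xi_i\le\delta+|a(v_i)|$. Moreover, $a(v_i)^2$ is then one of the squared errors counted by $m_p$ or $m_{p'}$. Property (P3) and Lemma 1(c) give $\mathrm E\sum_{i\le\tau}\xi_i^2=O(\delta^2)$. By Cauchy–Schwarz, $\mathrm E\sum_{i\le\tau}\xi_i=O(\delta)$. Both bounds hold from every starting state, so conditioning at $v_i$ yields

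$$
\mathrm E\Big(\sum_{i\le\tau}\xi_i\Big)^2=\mathrm E\sum_{i\le\tau}\xi_i^2+2\,\mathrm E\sum_{i<\tau}\xi_i\sum_{i<k\le\tau}\xi_k=O(\delta^2).
$$

In (8), estimate $W_p(v_0)$, and the score at each disagreement, by one fresh call of the old sampler. The result is unbiased, has variance $O(\delta^2)$, and uses $O(\omega+\kappa)$ expected operations. Averaging a constant number of copies reduces the variance to at most $(\delta/2)^2$. ■

## D Proof of Theorem 2

Let $\hat y_t$ be the level chosen by the policy. For every $X$, convexity gives

$$
H_t(\max(X,\hat y_t))-H_t(\max(X,y_t^*))\le H_t(\hat y_t)-H_t(y_t^*).
$$

Telescoping the dynamic programming recursion therefore bounds the excess cost by

$$
\sum_t\mathrm E\big(H_t(\hat y_t)-H_t(y_t^*)\big).
$$

**A lower bound on the optimum.** Fix $t$ and the observed history. Define

$$
M_t=\min_{s\ge t}D_s,\qquad \alpha(y)=\mathrm P_t(D_t>y),\qquad \beta(y)=\mathrm P_t(M_t\le y),\qquad \Gamma_t=\int\alpha\beta\,dy .
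$$

If $D_t'$ is a conditionally independent copy of $D_t$, then $\Gamma_t=\mathrm E_t(D_t'-M_t)^+$. Cumulative orders are nondecreasing, so every policy satisfies

$$
(D_t'-M_t)^+\le(D_t'-X_t)^++\sum_{s\ge t}(X_s-D_s)^+ .
$$

Since $h_s,b_s\ge1$ and $c_s\ge0$, it follows that $\mathrm E\,\Gamma_t\le Z_{STOC}$.

**The sampled interval.** Note that $\alpha+\beta\ge1$. From (2),

$$
1-2\rho\,\alpha(y)\le G_t(y)\le n\rho\,\beta(y)-\alpha(y)\le2n\rho\,\beta(y)-1 .
$$

Put $\lambda=1/(2n\rho)$. Then $\alpha\ge\lambda$ to the left of $y_t^*$, and $\beta\ge\lambda$ to its right. The expected distance from $y_t^*$ to $[\underline y,\bar y]$ is

$$
\int_{-\infty}^{y_t^*}(1-\alpha)^k\,dy+\int_{y_t^*}^\infty(1-\beta)^k\,dy\le\frac{(1-\lambda)^{k-1}}\lambda\,\Gamma_t ,
$$

where we used $1-\alpha\le\beta$ and $1-\beta\le\alpha$.

We also have $\mathrm E_t(D_t-M_t)=\int(\alpha+\beta-1)\,dy\le\Gamma_t$. Summing over all ordered pairs of sampled futures gives $\mathrm E_t(\bar y-\underline y)\le k^2\Gamma_t$.

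**The grid.** Condition on the interval, and let $w=(\bar y-\underline y)/m$. The function $G_t$ is monotone with range at most $2n\rho$, so its Riemann sums err by at most $2n\rho w$. Adding the estimation errors,

$$
\mathrm E\max_i\Big|w\sum_{l<i}\hat G_t(y_l)-\big(H_t(y_i)-H_t(y_0)\big)\Big|\le3n\rho w .
$$

The best grid point is within $n\rho w$ of the minimum of $H_t$ on the interval. The chosen point is therefore within $7n\rho w$ in expectation. Combining the bounds,

$$
\mathrm E_t\big(H_t(\hat y_t)-H_t(y_t^*)\big)\le n\rho\,\Gamma_t\left(\frac{(1-\lambda)^{k-1}}\lambda+\frac{7k^2}m\right).
$$

Take

$$
k=1+\big\lceil2n\rho\ln(4n^3\rho^2/\epsilon)\big\rceil,\qquad m=\big\lceil14k^2n^2\rho/\epsilon\big\rceil .
$$

The right side is then at most $\epsilon\Gamma_t/n$, and summing over $t$ proves the cost guarantee. The policy makes $nm$ estimates, each using $O(n^4m^\gamma)$ expected operations. ■

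## E Proof of Theorem 4

We reduce from the truth of a quantified Boolean formula with a CNF matrix, which is PSPACE-complete [17]. A *coin* is an independent fair $\{0,1\}$ variable; centering it gives a zero mean factor.

**A program that evaluates the formula.** Consider programs that transform a function $F$ of the coins, starting from $F=0$. An instruction has one of two forms:

- Average $F$ over one coin.
- Replace $F$ by $(F\pm2^{-k}\mathbf 1[A])^+$, where $k\ge0$ and $A$ is a possibly empty conjunction of literals in coins not yet averaged.

Repeat clauses until their number is a power of two, and append universal variables that select a clause. Write the resulting formula as $Q_1u_1\cdots Q_Ju_J\,\phi$. The indicator $f$ that $\phi$ is false is now a sum of indicators of disjoint conjunctions, one for each clause. Let $\mathrm{val}_j(u_1,\dots,u_j)$ be the truth value once the first $j$ variables are fixed.

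Use coins $u_j,\alpha_j,\beta_j$ for $j\le J$. Put $s_0=1$ and $s_j=(1-u_j)\alpha_j+u_j\beta_j$. For $j=J,J-1,\dots,0$, we obtain

$$
F=8^{j-J}\,\mathbf 1[\mathrm{val}_j=s_j]. \tag{9}
$$

For $j=J$, the right side is $s_J+f-2s_Jf$. This is a signed sum of polynomially many conjunction indicators, and we produce it by making all additions before the subtractions.

Suppose (9) holds for some $j\ge1$, and put $w=8^{j-J}$.

1. Average over $u_j$, then subtract $w/2$. The result is $w/2$ if $\alpha_j$ and $\beta_j$ equal $\mathrm{val}_j$ at $u_j=0$ and $u_j=1$, respectively. Otherwise it is zero.
2. Subtract $w/2$ wherever $s_{j-1}$ differs from $\alpha_j\wedge\beta_j$ (if $Q_j=\forall$) or from $\alpha_j\vee\beta_j$ (if $Q_j=\exists$). This takes at most 32 disjoint conjunctions.
3. Average over $\alpha_j$ and $\beta_j$. This gives (9) for $j-1$.

A final instruction subtracts $8^{-J}/2$. Before the positive part is taken, the result is $8^{-J}/2$ if the formula is true and $-8^{-J}/2$ otherwise.

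**Encoding the program by demands.** Assign the $T$ instructions, in order, to periods $T,T-1,\dots,1$. A coin averaged by the instruction of period $t$ is revealed at the end of that period.

Let $\xi_t$ be a further coin revealed at the end of period $t$. Let $\lambda_t$ be an integer affine function, specified below, of the other coins revealed by then. Put $\lambda_0=0$, choose an integer $K>2\max_t|\lambda_t|$, and let $U=K(T+1)$. Start with no stock, and set

$$
d_t=K+\lambda_t-\lambda_{t-1}+(U-Kt)\xi_t .
$$

These demands are positive integers. Fix $y\in[U-1,U)$, and suppose $\xi_1=\dots=\xi_{t-1}=0$. If $\xi_t=0$, then $D_t=Kt+\lambda_t\le y$. If $\xi_t=1$, then $D_t=U+\lambda_t$ and every later cumulative demand exceeds $U$, so $G_{t+1}(y)^+=0$. On these histories, (2) becomes

$$
G_t(y)=1-2\,\mathrm P_t(\lambda_t\ge0)+\tfrac12\,\mathrm E_t\big(G_{t+1}(y)^+\mid\xi_t=0\big). \tag{10}
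$$

Let $\eta_t$ be a fresh coin revealed at the end of period $t$. For an averaging instruction, take $\lambda_t=\eta_t-1$, so that $1-2\,\mathrm P_t(\lambda_t\ge0)=0$.

For an instruction with term $\pm2^{-k}\mathbf 1[A]$, append to $A$ another $k+T-t$ fresh coins, revealed at the end of period $t$. Suppose the enlarged conjunction has $m$ literals, and let $\nu$ be the number that are false. Then $\nu$ is affine in the coins. Take

$$
\lambda_t=\begin{cases}\nu-1-m(1-\eta_t)&\text{for an addition,}\\ m\eta_t-\nu&\text{for a subtraction.}\end{cases}
$$

Conditioning on $\eta_t$ gives

$$
1-2\,\mathrm P_t(\lambda_t\ge0)=\pm\mathrm P_t(\nu=0)=\pm2^{-k-(T-t)}\mathbf 1[A].
$$

By (10), the functions $2^{T-t}G_t(y)^+$ follow the program exact-to-the-instruction. Hence

$$
G_1(y)=\pm2^{-T}8^{-J}\qquad\text{for all }y\in[U-1,U),
$$

with positive sign exactly when the formula is true. The construction takes polynomial time, and all its coefficients are polynomially bounded.

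Every optimum first order is thus at most $U-1$ if the formula is true, and at least $U$ otherwise. This proves the first assertion.

Ordering on the wrong side of $U-\frac12$ costs at least $2^{-T-1}8^{-J}$ more than the optimum. Also, $Z_{STOC}$ is at most the cost of never ordering, which is polynomially bounded. For a suitable $\epsilon$ with $\log(1/\epsilon)$ polynomial in the input size, a $(1+\epsilon)$-optimum policy must therefore order on the correct side with probability at least $9/10$. This proves the second assertion. ■
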